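# Teaching in Cooperative Multi-armed Bandits: A Short Proof That the Worst of Three Arms Is Never Worth Pulling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that joins a team without prior coordination may be able to inform its teammate only through its own actions. Barrett and Stone studied this situation in a three-armed bandit with infinite discounted rewards, and showed that the informed agent should never pull the worst arm. We prove their theorem by a single short induction, whose key step is that pulls of different arms commute. The proof gives a sharp lower bound on the loss from pulling that arm, and it does not require a greedy teammate. We also show by example that the theorem does not extend to four arms.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Theory

**Keywords:** Ad Hoc Teams, Multi-armed Bandits, Teaching, Dynamic Programming

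## 1. INTRODUCTION

Agents built by different designers often have to work together. In such *ad hoc teams* [7], one agent may know more than another and have no way to tell it so. It can still teach by example, but each demonstration uses a turn that could have earned more reward.

Stone and Kraus [9] captured this trade-off in a bandit shared by a teacher and a learner, and Barrett and Stone [1] carried the analysis over to infinite discounted play. The main theorem of [1] says that with three arms, whatever their distributions and whatever has been observed, pulling the worst arm is never optimal for the teacher. Its proof builds a policy that simulates a given one with a delay, and then compares the two policies' pull counts. We replace that construction with one inequality about the value function.

Section 2 illustrates the question, and Section 3 gives the model and its dynamic programming recursion. Section 4 treats three arms. The main theorem is proved in Section 4.3, using nothing beyond Section 3. Section 5 gives the four-arm counterexample, Section 6 discusses earlier work, and Section 7 concludes.

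## 2. MOTIVATING EXAMPLE

The following story is patterned on the robot examples of [1, 9]. Two robots take turns picking fruit, and each sees what the other brings back. The older robot can reach a good orchard and a poor one, and it visits whichever has yielded more on average. The newer robot knows the true yields, and it can also reach a third orchard that is better than both.

Suppose that one lucky harvest has drawn the older robot to the poor orchard. The newer robot could visit the good orchard to raise its average. It could also visit the poor orchard to lower its average, which might correct the mistake sooner. The theorem says that this second option is always worse than simply going to the third orchard.

## 3. MULTI-ARMED BANDIT

There are three arms, $\mathrm{Arm}_*$, $\mathrm{Arm}_1$, and $\mathrm{Arm}_2$. Each pull returns an independent draw from that arm's distribution. The distributions are arbitrary, with finite means $\mu_*>\mu_1>\mu_2$. In each round $t=0,1,2,\dots$, the teacher pulls any arm, and then the learner pulls $\mathrm{Arm}_1$ or $\mathrm{Arm}_2$. Both payoffs are weighted by $\gamma^t$, where $0\le\gamma<1$. The teacher knows the distributions and the learner's rule, and it maximizes the expected total.

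The *state* $s$ is the pair of lists of payoffs obtained so far from $\mathrm{Arm}_1$ and $\mathrm{Arm}_2$, by either agent. The learner of [1] is *greedy*: it pulls an untried arm if there is one, and otherwise the arm with the higher sample mean $\bar x_i$. Ties may be broken by a fixed rule or at random. For the main theorem, we assume only that the learner pulls $\mathrm{Arm}_1$ with some probability $p(s)$ that is a measurable function of the current state.

**Definition 1.** *Let $c=\mu_*-\mu_1$ and $d=\mu_1-\mu_2$. Charge the team $c$ whenever the teacher pulls an arm other than $\mathrm{Arm}_*$, and a further $d$ whenever either agent pulls $\mathrm{Arm}_2$. The **regret** of a policy is its expected discounted total charge. Let $R_a(s)$ be the infimum of the regret over all policies that open with $\mathrm{Arm}_a$ in state $s$.*

The expected reward of a policy is $(\mu_*+\mu_1)/(1-\gamma)$ minus its regret, so the teacher's goal is to minimize regret.

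**Definition 2.** *For a bounded measurable function $f$ of the state, let*

$$
\begin{aligned}
(Af)(s)&=E[f(s\text{ with a new draw from }\mathrm{Arm}_1)],\\
(Bf)(s)&=d+E[f(s\text{ with a new draw from }\mathrm{Arm}_2)].
\end{aligned}
$$

Inequalities between functions are meant to hold in every state. Both operators preserve such inequalities. They also commute,

$$ABf=BAf,$$

because each side is $d$ plus the expected value of $f$ after one new draw from each arm.

Let $V_n(s)$ be the least regret in a game that starts at $s$ and lasts $n$ rounds, and write $F_n=\gamma V_n$. Then $V_0=0$, and backward induction gives

$$
W_n=p\,AF_n+(1-p)\,BF_n,\qquad
V_{n+1}=\min\{\,W_n,\;\;c+AW_n,\;\;c+BW_n\,\}. \tag{1}
$$

Here $W_n$ is the least regret still to come when the learner is about to pull and $n$ further rounds will follow. The three entries of the minimum correspond to opening with $\mathrm{Arm}_*$, $\mathrm{Arm}_1$, and $\mathrm{Arm}_2$. As $n\to\infty$, they converge to $R_*$, $R_1$, and $R_2$, because stopping after $n+1$ rounds changes any policy's regret by at most $\gamma^{n+1}(c+2d)/(1-\gamma)$.

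Charges are nonnegative, so adding a round cannot reduce the least regret. Hence

$$F_n\le V_n\le V_{n+1}\le W_n. \tag{2}$$

## 4. THREE ARMS WITH ARBITRARY DISTRIBUTIONS

We take up the four questions of [1, Section 4] in their original order.

### 4.1 Teaching with $\mathrm{Arm}_1$ can pay

Let $\mathrm{Arm}_1$ pay 1 with probability $0.9$ and 0 otherwise, and let $\mathrm{Arm}_2$ always pay $0.6$. Take $\mu_*=0.91$ and $\gamma=0.1$, so that $c=0.01$ and $d=0.3$. Suppose that a greedy learner has seen a single 0 from $\mathrm{Arm}_1$ and nothing from $\mathrm{Arm}_2$.

Unless the teacher opens with $\mathrm{Arm}_1$, we have $\bar x_1\le 1/2$ through round 1. The learner then pulls $\mathrm{Arm}_2$ in both of the first two rounds, and the regret is at least $d+\gamma d=0.33$. If the teacher instead pulls $\mathrm{Arm}_1$ twice and then $\mathrm{Arm}_*$ forever, the learner pulls $\mathrm{Arm}_1$ in round 1 with probability $0.81$. The regret is then at most

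$$c+d+\gamma(c+0.19d)+\frac{\gamma^2d}{1-\gamma}<0.321.$$

So $\mathrm{Arm}_1$ is the only optimal opening.

### 4.2 The learner's next arm should be left to the learner

If $p(s)=1$, then (1) and (2) give $W_n(s)=AF_n(s)\le AW_n(s)$. In the limit, $R_1(s)\ge R_*(s)+c$. If $p(s)=0$, the same line with $B$ gives $R_2(s)\ge R_*(s)+c$.

### 4.3 Teaching with $\mathrm{Arm}_2$ never pays

The idea is to show first that the team always weakly prefers the *learner* to pull $\mathrm{Arm}_1$, even when the effect on its later choices is counted. This property passes from one horizon to the next because any function lying between $Af$ and $Bf$ inherits it by commutation.

**Lemma 1.** *For all $n\ge 0$, $AF_n\le BF_n$.*

*Proof.* For $n=0$, this says $0\le d$. Assume it for $n$. Since $W_n$ is a weighted average of $AF_n$ and $BF_n$,

$$AF_n\le W_n\le BF_n.$$

By (2), we also have $AW_n\ge AF_n$ and $BW_n\ge BF_n\ge AF_n$. So every entry of the minimum in (1) is at least $AF_n$, while the first entry is at most $BF_n$. Thus

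$$AF_n\le V_{n+1}\le BF_n.$$

Apply $A$ to the right-hand inequality and $B$ to the left-hand one:

$$AV_{n+1}\;\le\;ABF_n\;=\;BAF_n\;\le\;BV_{n+1}.$$

Finally, $AF_{n+1}=\gamma AV_{n+1}\le\gamma BV_{n+1}\le BF_{n+1}$, where the last step uses $\gamma d\le d$. □

**Theorem 1.** *In every state $s$,*

$$R_2(s)\;\ge\;R_*(s)+(\mu_*-\mu_1).$$

*In particular, some policy that opens with $\mathrm{Arm}_*$ has strictly greater expected reward than every policy that opens with $\mathrm{Arm}_2$.*

*Proof.* Lemma 1 and (1) give $W_n\le BF_n$, and (2) gives $BF_n\le BW_n$. So the third entry of the minimum in (1) exceeds the first by at least $c$. Let $n\to\infty$. For the last statement, take a policy that opens with $\mathrm{Arm}_*$ and has regret below $R_*(s)+c$. □

Since $s$ is arbitrary, there is no history after which pulling $\mathrm{Arm}_2$ is optimal. This is the theorem of [1, Section 4.3].

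The margin $\mu_*-\mu_1$ cannot be increased. If payoffs are constant and a greedy learner has tried only $\mathrm{Arm}_1$, then $R_*=d$ and $R_2=c+d$. Also, only the passage to the limit needs $\gamma<1$. With $\gamma=1$ and $n$ fixed, the same argument proves the finite-horizon version due to Stone and Kraus [9].

### 4.4 Untried arms should be left to a greedy learner

Theorem 1 rules out $\mathrm{Arm}_2$, so suppose that $\mathrm{Arm}_1$ is untried. If $\mathrm{Arm}_2$ has been tried, Section 4.2 rules out $\mathrm{Arm}_1$. If neither has been tried, then whichever of them the teacher pulls, the learner pulls the other. Hence $R_1=R_2$, and Theorem 1 rules out both.

So the teacher should not pull an untried arm, which is the conclusion reached in the text of [1, Section 4.4]. The heading of that section goes further and forbids all teaching while some arm is untried. The example in Section 4.1 shows that this stronger reading fails.

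## 5. MORE THAN THREE ARMS

Extra arms that only the teacher can pull do not affect the state, so only the best of them matters, and Theorem 1 is unchanged. The argument of Section 4.2 also works for any number of shared arms, with one operator for each.

Section 5 of [1] further asserts that the teacher should never pull the worst of several shared arms, by treating the other shared arms as a single arm. However, the two agents may pull different members of that group, so their pulls of it are not interchangeable. The assertion is in fact false.

**Proposition 1.** *With a greedy learner and three shared arms, the worst arm can be the teacher's only optimal opening.*

*Proof.* Let $\gamma=0.95$ and $\varepsilon=10^{-4}$. All arms pay 0 or 1, with $\mu_*=1$ and $\mu_i=1-i\varepsilon$ for $i=1,2,3$. Measure regret against $\mu_*+\mu_1$ per round, as before. A pull of $\mathrm{Arm}_i$ is charged $i\varepsilon$ if the teacher makes it and $(i-1)\varepsilon$ if the learner does, so a round costs at most $5\varepsilon$. Written as successes over pulls, let the current sample means be

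$$\bar x_1=0/3,\qquad \bar x_2=1/3,\qquad \bar x_3=4/13.$$

First consider play for as long as every new pull pays 1. Let $T$ be the policy that pulls $\mathrm{Arm}_3$ once, then $\mathrm{Arm}_1$ three times, and then $\mathrm{Arm}_*$ forever. Table 1 shows its first four rounds. After them the learner stays with $\mathrm{Arm}_1$, so the charges total $12\varepsilon$.

| Round | Teacher | $\bar x_1$ | $\bar x_2$ | $\bar x_3$ | Learner | Charge |
|---|---|---|---|---|---|---|
| 0 | $\mathrm{Arm}_3$ | 0/3 | 1/3 | 5/14 | $\mathrm{Arm}_3$ | $5\varepsilon$ |
| 1 | $\mathrm{Arm}_1$ | 1/4 | 1/3 | 6/15 | $\mathrm{Arm}_3$ | $3\varepsilon$ |
| 2 | $\mathrm{Arm}_1$ | 2/5 | 1/3 | 7/16 | $\mathrm{Arm}_3$ | $3\varepsilon$ |
| 3 | $\mathrm{Arm}_1$ | 3/6 | 1/3 | 8/17 | $\mathrm{Arm}_1$ | $\varepsilon$ |

*Table 1: Policy $T$ when every pull pays 1. The means are those the learner sees when it chooses.*

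Under a policy $S$ that does not open with $\mathrm{Arm}_3$, the learner pulls $\mathrm{Arm}_2$ in every round. Indeed, if it has done so before round $t$, then at its turn in round $t$,

$$\bar x_2\ge\frac{t+1}{t+3},\qquad \bar x_1\le\frac{t+1}{t+4},\qquad \bar x_3\le\frac{t+4}{t+13}.$$

The first fraction exceeds the second. It also exceeds the third, because $(t+1)(t+13)-(t+3)(t+4)=7t+1>0$. So each round costs at least $\varepsilon$.

Now account for zeros. Under any policy, the probability that some pull in rounds $0,\dots,t$ pays 0 is at most $6\varepsilon(t+1)$, and

$$\sum_{t\ge0}6\varepsilon(t+1)\gamma^t=\frac{6\varepsilon}{(1-\gamma)^2}=0.24.$$

Hence $T$ has regret at most $(12+5\cdot0.24)\varepsilon=13.2\varepsilon$. Since $\sum_t\gamma^t=20$, every such $S$ has regret at least $(20-0.24)\varepsilon=19.76\varepsilon$. □

Here the worst arm serves as a decoy. It keeps the learner from improving the record of $\mathrm{Arm}_2$ while the teacher repairs the record of $\mathrm{Arm}_1$.

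## 6. RELATED WORK

Stone et al. [7] posed the ad hoc teamwork challenge, and Mirsky et al. [5] survey the work that followed. The teacher–learner bandit and its finite-horizon theory are due to Stone and Kraus [9]; see also the journal article [8]. Chan et al. [2] study a different cooperative bandit, in which a robot assists a learning human without observing the rewards.

The closest work is that of Barrett and Stone [1], to whom the discounted theorem is due. Their proof adapts the simulation idea of [9], and we know of no earlier proof by another method. It splits into two cases according to the order of the sample means. One case uses an exchange argument. The other uses a two-phase policy with a parity condition, three lemmas on pull counts, and a passage from counts to discounted values. Lemma 1 takes the place of all of these steps and never refers to sample means.

The general tools used here are standard. Carrying an inequality through the dynamic programming recursion is a common route to structural results, treated systematically by Smith and McCardle [6] and by Koole [4]. Exchanging the order of pulls of two arms is a classical device in bandit theory [3]. What this paper adds is the invariant $AF_n\le BF_n$, the two-sided bound that propagates it, and the counterexamples.

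## 7. CONCLUSIONS AND FUTURE WORK

With three arms, pulling the worst one costs the teacher at least $\mu_*-\mu_1$ in every state. The proof needs only that regret is nonnegative and that pulls of different arms commute, so it covers every learner whose choice depends only on the payoffs seen from each arm.

With three shared arms, the worst arm can be useful as a decoy. It would be interesting to find conditions on the distributions that exclude this. Another question concerns learners that weight observations by how many rounds ago they occurred, since for them the two operators need not commute.
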